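\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\pf}{\noindent\emph{Proof. }}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.} }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Uniqueness for Optimal Multi-Modes Switching\\ without the Crandall--Ishii Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of El Asri's theorem that the system of variational inequalities of finite horizon optimal switching has at most one continuous viscosity solution of polynomial growth. The diffusion is uncontrolled and may be degenerate, and its coefficients are continuous and Lipschitz in space. Profits and switching costs are continuous with polynomial growth, the costs are non-negative, and no loop of switches is free. One explicit Gaussian test function replaces the Crandall--Ishii lemma, so neither Alexandrov's theorem nor Jensen's lemma is needed. Using classical optimal stopping, we then recover the identification of the solution with the value functions, and a finite optimal strategy.
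\end{abstract}

\noindent\textbf{Keywords.} Optimal switching, Inter-connected obstacles, Viscosity solutions, Comparison principle, Heat kernel

\noindent\textbf{AMS Classification subjects.} 49L25, 35B51, 60G40

\section{Introduction}

A power plant can run in any of the modes $\I=\{1,\dots,m\}$. In mode $i$ it earns at the rate $\psi_i(t,X_t)$, where the diffusion $X$ describes the market. A change from mode $i$ to mode $j$ costs $g_{ij}(t,X_t)\ge0$. Dynamic programming suggests that the best expected profits $v_1,\dots,v_m$ up to the horizon $T$ solve
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\min\Big\{v_i-\max\limits_{j\ne i}(v_j-g_{ij}),\ -\partial_tv_i-\A v_i-\psi_i\Big\}=0\quad\text{in }(0,T)\times\R^k,\\[2mm]
v_i(T,\cdot)=0,\qquad i\in\I,
\end{array}\right.
\end{equation}
where $\A$ is the generator of $X$. This determines the value of the plant once the solution is known to be unique.

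For costs bounded away from zero, the switching problem was solved by Djehiche, Hamad\`ene and Popier \cite{DHP}, and the system by El Asri and Hamad\`ene \cite{EH}. El Asri \cite[Theorem 5.1]{E} proved uniqueness for costs which may vanish, assuming a strict triangle inequality and a positive lower bound on round trips. Hamad\`ene and Morlais \cite{HM} reduced these conditions to the absence of free loops; see also Bayraktar, Cosso and Pham \cite{BCP}. In these last two works the obstacles are handled by a short argument of Ishii and Koike \cite{IK}. The analytic difficulty is passed, in all the uniqueness proofs for (\ref{sys}) that we know, to the Crandall--Ishii lemma \cite[Theorem 8.3]{CIL}. That lemma rests on Alexandrov's theorem on second derivatives of convex functions and on Jensen's lemma on the measure of contact sets.

The purpose of this paper is to remove that whole layer. We work with coefficients Lipschitz in space, continuous data of polynomial growth, and non-negative costs without free loops. These assumptions include those of \cite{E}. The uniqueness proof uses calculus, compactness and the heat kernel, and quotes no theorem on viscosity solutions.

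The idea is to freeze the diffusion matrix at a point and add $\delta I$ to it. The new matrix is non-degenerate, so its heat flow is smooth. It also dominates the true matrix nearby. Hence the heat flow of a semiconvex function is almost a classical supersolution of the true equation, however large its second derivatives are from above. Comparing with it gives a mean value inequality for viscosity subsolutions (Lemma \ref{gauss}). When a subsolution and a supersolution are compared, both receive the same added noise, which therefore cancels.

Our contribution is Lemma \ref{gauss} and this use of it. The theorems themselves are known \cite{E,HM}. Doubling of variables \cite{CIL}, sup-convolution \cite{JLS}, the polynomial penalty \cite{HM} and the loop argument \cite{IK} are borrowed. The closest point of view is that of Della Corte, Fuchs, Kraaij and Nendel \cite{DFKN}, who express comparison through synchronous coupling but obtain their test functions from Jensen's lemma. For scalar equations, Lions \cite{L} proved uniqueness through stochastic control, and Ishii \cite{I} related viscosity solutions of linear equations to distribution solutions. Ren, Touzi and Zhang \cite{RTZ} avoid the Crandall--Ishii lemma for a notion of solution with a larger class of test functions; we keep the usual notion. We use the linearity of $\A$, and we do not treat the nonlinear equations of \cite{HM,BCP} or the non-Markovian part of \cite{E}.

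Section 2 contains the assumptions and definitions. Section 3 is the complete proof of uniqueness. In Section 4 we deduce existence and solve the switching problem, with the help of a published theorem on optimal stopping.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and integers $k,d\ge1$, $m\ge2$. The following assumptions hold throughout.

\begin{itemize}
\item[(H1)] The functions $b:[0,T]\times\R^k\to\R^k$ and $\sigma:[0,T]\times\R^k\to\R^{k\times d}$ are continuous, and
\[
|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le L|x-y|.
\]
In particular they grow at most linearly in $x$.
\item[(H2)] The functions $\psi_i$ and $g_{ij}$ ($i\ne j$) are continuous on $[0,T]\times\R^k$ and of polynomial growth, that is, bounded in absolute value by $C(1+|x|^\gamma)$ for some $C$ and $\gamma$.
\item[(H3)] We have $g_{ij}\ge0$, and no loop is free: if $p\ge2$ and $i_1,\dots,i_p$ are distinct, then
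\[
g_{i_1i_2}+\dots+g_{i_{p-1}i_p}+g_{i_pi_1}>0\quad\text{on }[0,T]\times\R^k.
\]
\end{itemize}
We write $a=\sigma\sigma^*$, $|\sigma|^2=\Tr a$, and
\[
\cL\varphi=\partial_t\varphi+\A\varphi=\partial_t\varphi+\tfrac12\Tr(aD^2\varphi)+\langle b,D\varphi\rangle,
\qquad M_iv=\max_{j\ne i}(v_j-g_{ij}).
\]
Upper and lower semicontinuity are abbreviated to usc and lsc.

\begin{defi}\label{def}
Let $u_1,\dots,u_m$ be usc (resp.\ lsc) functions of polynomial growth on $[0,T]\times\R^k$. They form a viscosity subsolution (resp.\ supersolution) of (\ref{sys}) if, for each $i$, we have $u_i(T,\cdot)\le0$ (resp.\ $\ge0$) and
\[
\min\{u_i-M_iu,\ -\cL\varphi-\psi_i\}(z)\le0\quad(\text{resp. }\ge0)
\]
whenever $z\in(0,T)\times\R^k$, $\varphi$ is $\mathcal C^{1,2}$ near $z$, and $u_i-\varphi$ has a local maximum (resp.\ minimum) at $z$. A viscosity solution has both properties, and in particular is continuous.
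\end{defi}

We use similar language for linear inequalities on an open set, with $f$ continuous. For usc $u$, the statement $\cL u\ge f$ means that $\cL\varphi\ge f$ at every local maximum of $u-\varphi$, for every $\varphi$ of class $\mathcal C^{1,2}$. For lsc $w$, the statement $\cL w\le f$ means $\cL(-w)\ge-f$. Adding a smooth function $\chi$ to $u$ simply adds $\cL\chi$ to $f$.

\begin{rem}\rm
In \cite{E} the costs are non-negative, satisfy $g_{ij}+g_{jl}>g_{il}$ for distinct modes, and satisfy $g_{ij}+g_{ji}>\alpha>0$. A loop then costs at least $g_{i_1i_2}+g_{i_2i_1}>\alpha$, so (H3) holds. Every solution of polynomial growth in the sense of \cite{E} satisfies Definition \ref{def}. Thus Theorem \ref{uni} below contains \cite[Theorem 5.1]{E}.
\end{rem}

\section{Uniqueness of the solution of the system}

\subsection{The linear equation}

We begin with the mean value inequality.

\begin{lem}\label{gauss}
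Let $u$ be bounded and usc, with $\cL u\ge f$, near $z_0=(t_0,x_0)\in(0,T)\times\R^k$. Let $K,\delta>0$, and let $Z$ be a centred Gaussian vector with covariance $a_\delta:=a(z_0)+\delta I$. Then, for all sufficiently small $r>0$,
\[
\liminf_{h\downarrow0}\frac1h\,E\Big[\max_{|y|\le r}\big\{u(t_0+h,x_0+y)-u(z_0)-K|y-\sqrt h\,Z|^2\big\}\Big]\ \ge\ f(z_0)-(k+1)K\delta .
\]
\end{lem}

\pf Translate so that $z_0=(0,0)$ and $u(z_0)=0$, and call the right-hand side $c$. At the origin, $a_\delta-a=\delta I$ and $K\Tr(a_\delta-a)+c<f$. By continuity, for all small $r$,
\begin{equation}\label{small}
a\le a_\delta\quad\text{and}\quad K\Tr(a_\delta-a)+4Kr|b|+c\le f\qquad\text{on }Q:=\{|t|\le r,\ |x|\le r\}.
\end{equation}
Let $0<h<r$. We construct a classical supersolution on $Q_h:=(-h,h]\times\{|x|\le r\}$.

\step{1} \emph{The test function.} For $x\in\R^k$ and $t\le h$, set
\[
F(x)=\max_{|y|\le r}\{u(h,y)-K|y-x|^2\},\qquad \varphi(t,x)=E\big[F(x+\sqrt{h-t}\,Z)\big].
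\]
The function $F+K|x|^2$ is a supremum of affine functions with slopes $2Ky$, $|y|\le r$. It is therefore convex and $2Kr$-Lipschitz. By averaging, so is $\varphi(t,\cdot)+K|x|^2$. The function $\varphi$ is continuous, and since $a_\delta$ is invertible, it is smooth for $t<h$. In the interior of $Q_h$ we thus have
\[
\partial_t\varphi+\tfrac12\Tr(a_\delta D^2\varphi)=0,\qquad D^2\varphi\ge-2KI,\qquad |D\varphi|\le4Kr .
\]
As $a_\delta-a\ge0$, it follows from (\ref{small}) that
\begin{equation}\label{key}
\cL\varphi=-\tfrac12\Tr\big((a_\delta-a)D^2\varphi\big)+\langle b,D\varphi\rangle\le K\Tr(a_\delta-a)+4Kr|b|\le f-c .
\end{equation}

\step{2} \emph{The boundary values.} Let $\Lambda=\max_Q(3|\sigma|^2+2r|b|)$ and $\chi=|x|^2+\Lambda(h-t)$. Since $|x|^2\le\chi$ on $Q_h$,
\[
\cL(\chi^2)=2\chi\big(-\Lambda+|\sigma|^2+2\langle b,x\rangle\big)+4|\sigma^*x|^2\le0 .
\]
Hence, for any $N\ge0$, the function
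\[
\Phi=\varphi-c(h-t)+N\chi^2
\]
satisfies $\cL\Phi\le f$ in the interior of $Q_h$. On the top $t=h$ we have $\Phi\ge F\ge u$. On the side $|x|=r$ we have $\chi^2\ge r^4$, and the choice $y=0$ in $F$ gives $\varphi\ge-\sup_Q|u|-K(r^2+2r\Tr a_\delta)$. So we can fix $N$, independently of $h$, such that $\Phi\ge u$ on the side too.

\step{3} \emph{Comparison.} For $\eta>0$, the usc function $u-\Phi-\eta/(t+h)$ is negative on the top and side of $Q_h$, and tends to $-\infty$ as $t\downarrow-h$. If it were positive somewhere, it would have an interior maximum. There we would get $f\le\cL\Phi-\eta/(t+h)^2<f$, which is absurd. Letting $\eta\downarrow0$ yields
\[
0=u(0,0)\le\Phi(0,0)=E\big[F(\sqrt h\,Z)\big]-ch+N\Lambda^2h^2 .
\]
Divide by $h$ and let $h\downarrow0$. \done

Applying the lemma twice, with the same noise, gives a maximum principle.

\begin{lem}\label{max}
Near $\bar z=(\bar t,\bar x)\in(0,T)\times\R^k$, let $u$ be usc and $w$ lsc, both bounded, with $\cL u\ge f_1$ and $\cL w\le f_2$. If $u-w$ has a local maximum at $\bar z$, then $f_1(\bar z)\le f_2(\bar z)$.
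\end{lem}

\pf Subtracting $(t-\bar t)^2+|x-\bar x|^4$ from $u$ does not change $f_1(\bar z)$. So we may assume that $\bar z$ is the only maximum point of $u-w$ in a small closed cylinder $Q$ centred at $\bar z$. Let $(t_n,x_n,x_n')$ maximize
\[
u(t,x)-w(t,x')-n|x-x'|^2,\qquad (t,x),\,(t,x')\in Q,
\]
and put $z_n=(t_n,x_n)$, $z_n'=(t_n,x_n')$. Then
\[
u(z_n)-w(z_n')\ge(u-w)(\bar z)+n|x_n-x_n'|^2 .
\]
The left side is bounded, so $x_n-x_n'\to0$. By semicontinuity, every limit point of $(z_n)$ maximizes $u-w$. Thus $z_n,z_n'\to\bar z$, and the same inequality then gives $n|x_n-x_n'|^2\to0$.

Fix $n$ so large that $z_n$ and $z_n'$ are interior to $Q$. Set
\[
p=2n(x_n-x_n'),\qquad U=u-\langle p,x\rangle,\qquad W=\langle p,x\rangle-w,
\]
so that $\cL U\ge f_1-\langle p,b\rangle$ and $\cL W\ge\langle p,b\rangle-f_2$. Expanding the square in the maximality of $(t_n,x_n,x_n')$ gives, for small $h,y,y'$,
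\begin{equation}\label{two}
\big[U(t_n+h,x_n+y)-U(z_n)\big]+\big[W(t_n+h,x_n'+y')-W(z_n')\big]\le n|y-y'|^2 .
\end{equation}
Take independent standard Gaussian vectors $G\in\R^d$ and $G'\in\R^k$, and let
\[
Z=\sigma(z_n)G+\sqrt\delta\,G',\qquad Z'=\sigma(z_n')G+\sqrt\delta\,G' .
\]
Then $E|Z-Z'|^2=|\sigma(z_n)-\sigma(z_n')|^2$, and the right side of (\ref{two}) is at most
\[
3n|y-\sqrt h\,Z|^2+3n|y'-\sqrt h\,Z'|^2+3nh|Z-Z'|^2 .
\]
Move the first two terms to the left, maximize over $|y|,|y'|\le r$ with $r$ small, take expectations and divide by $h$. Lemma \ref{gauss}, applied to $U$ and to $W$ with $K=3n$, yields
\[
f_1(z_n)-f_2(z_n')-\langle p,b(z_n)-b(z_n')\rangle-6(k+1)n\delta\le3n|\sigma(z_n)-\sigma(z_n')|^2 .
\]
Let $\delta\downarrow0$. By (H1), $f_1(z_n)-f_2(z_n')\le(2L+3L^2)\,n|x_n-x_n'|^2$. Now let $n\to\infty$. \done

\subsection{The system}

We can now prove the main theorem.

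\begin{theo}\label{uni}
Assume (H1)--(H3). If $u$ is a subsolution and $w$ a supersolution of (\ref{sys}), both of polynomial growth, then $u_i\le w_i$ on $(0,T]\times\R^k$ for all $i$. Consequently (\ref{sys}) has at most one viscosity solution among continuous functions of polynomial growth on $[0,T]\times\R^k$.
\end{theo}

\pf Uniqueness follows from the first assertion by symmetry and by continuity at $t=0$. By definition, $\cL w_i\le-\psi_i$. We also have
\begin{equation}\label{obs}
w_i\ge w_j-g_{ij}\quad\text{at every }z\in(0,T)\times\R^k,\qquad j\ne i.
\end{equation}
Indeed, let $z_n$ minimize $w_i+n|\cdot-z|^2$ on a small closed ball around $z$. Then $z_n\to z$, and for large $n$ the definition gives $w_i(z)\ge w_i(z_n)\ge(w_j-g_{ij})(z_n)$. Since $w_j$ is lsc, (\ref{obs}) follows.

Suppose now that $u_i>w_i$ at some point of $(0,T]\times\R^k$, for some $i$.

\step{1} \emph{Choice of a point.} Let $q$ be a positive integer such that $2q$ exceeds the growth exponents of $u$ and $w$. As $b$ and $\sigma$ grow at most linearly, $\A(1+|x|^2)^q\le\lambda(1+|x|^2)^q$ for some $\lambda$. Therefore
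\[
\rho(t,x)=e^{-\lambda t}(1+|x|^2)^q+\frac1t\qquad\text{satisfies}\qquad\cL\rho<0 .
\]
For small $\theta>0$, the usc function $\max_i(u_i-w_i)-\theta\rho$ has a positive supremum. It is negative at $t=T$ and tends to $-\infty$ as $t\downarrow0$ or $|x|\to\infty$. So the supremum is attained at some $\bar z=(\bar t,\bar x)\in(0,T)\times\R^k$.

\step{2} \emph{Choice of a mode.} In this step all functions are evaluated at $\bar z$. Let $\I^*$ be the set of indices which maximize $u_i-w_i$. If $i\in\I^*$ and $u_i\le M_iu$, then $u_i\le u_j-g_{ij}$ for some $j\ne i$. By (\ref{obs}), $u_i-w_i\le u_j-w_j$, so $j\in\I^*$. If this happened for every $i\in\I^*$, iteration would produce a loop. Summing the inequalities $g_{ij}\le u_j-u_i$ around it would contradict (H3). So we can fix $i\in\I^*$ with $u_i>M_iu$.

\step{3} \emph{Contradiction.} Suppose first that $u$ is continuous, which is the case needed for uniqueness. Then $u_i>M_iu$ near $\bar z$, and so $\cL u_i\ge-\psi_i$ near $\bar z$. The function $(u_i-\theta\rho)-w_i$ has a maximum at $\bar z$. Lemma \ref{max} gives
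\[
-\psi_i(\bar z)-\theta\cL\rho(\bar z)\le-\psi_i(\bar z),
\]
which contradicts $\cL\rho<0$.

If $u$ is only usc, let $\ell(t)=c+\kappa(t-\bar t)$, where $M_iu(\bar z)<c<u_i(\bar z)$ and $\kappa>-\psi_i(\bar z)$. Near $\bar z$ we have $\ell>M_iu$ and $\cL\ell>-\psi_i$. A test function touching $\tilde u:=\max(u_i,\ell)$ from above there touches either $\ell$, or $u_i$ at a point where $u_i>M_iu$. Hence $\cL\tilde u\ge-\psi_i$ near $\bar z$. Since $w_i$ is lsc and $c<u_i(\bar z)$, the function $(\tilde u-\theta\rho)-w_i$ still has a local maximum at $\bar z$. Lemma \ref{max} gives the same contradiction. \done

\section{Existence of a solution and the optimal switching problem}

This section is not needed for uniqueness. It recovers Theorem 4.2 and Corollary 5.1 of \cite{E} from Theorem \ref{uni} by known methods: the iteration and verification of \cite{DHP,HM} and the relaxed limits of \cite{BP}.

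\subsection{Setting of the problem}

Let $B$ be a $d$-dimensional Brownian motion with completed natural filtration $(\F_s)$. Given $(t,x)$, let $X=X^{t,x}$ solve
\[
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dB_s,\qquad X_t=x .
\]
It is strong Markov, and $E\sup_{t\le s\le T}|X_s|^q\le C_q(1+|x|^q)$ for $q\ge2$.

A strategy $(\tau,\xi)$ starting in mode $i$ consists of stopping times $t=\tau_0\le\tau_1\le\dots\le T$ and $\F_{\tau_n}$-measurable modes $\xi_n$, with $\xi_0=i$ and $\xi_{n+1}\ne\xi_n$. It is called finite if almost surely $\tau_n=T$ for some $n$. For $N\le\infty$, its revenue and cost up to the $N$-th switch are
\[
R_N=\sum_{n<N}\int_{\tau_n}^{\tau_{n+1}}\psi_{\xi_n}(s,X_s)\,ds,\qquad
A_N=\sum_{n<N}g_{\xi_n\xi_{n+1}}(\tau_{n+1},X_{\tau_{n+1}})\mathbf 1_{[\tau_{n+1}<T]} .
\]
Its expected profit is $J_i(t,x;\tau,\xi)=E[R_\infty-A_\infty]\in[-\infty,\infty)$.

We quote the following result on a single stopping problem.

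\begin{theo}[{\cite[Proposition 2.3, Theorem 5.2 and Section 8]{EK}}]\label{stop}
Assume (H1). Let $f,h$ be continuous and of polynomial growth, with $h(T,\cdot)\le0$. Then
\[
V(t,x)=\sup_{t\le\tau\le T}E\Big[\int_t^\tau f(s,X_s)\,ds+h(\tau,X_\tau)\mathbf 1_{[\tau<T]}\Big]
\]
is continuous, satisfies $V\ge h$, and is a viscosity solution of $\min\{V-h,-\cL V-f\}=0$. For stopping times $t\le\tau\le\tau'\le T$,
\begin{equation}\label{mart}
V(\tau,X_\tau)\ge E\Big[\int_\tau^{\tau'}f(s,X_s)\,ds+V(\tau',X_{\tau'})\,\Big|\,\F_\tau\Big],
\end{equation}
with equality if $V(s,X_s)>h(s,X_s)$ for all $\tau\le s<\tau'$.
\end{theo}

\subsection{The value functions solve the system}

\begin{theo}
Assume (H1)--(H3). Then (\ref{sys}) has exactly one continuous viscosity solution $v$ of polynomial growth, and
\[
v_i(t,x)=\sup_{(\tau,\xi)}J_i(t,x;\tau,\xi).
\]
A finite optimal strategy is obtained by setting
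\begin{equation}\label{opt}
\tau_{n+1}=\inf\{s\ge\tau_n:\ v_{\xi_n}(s,X_s)=M_{\xi_n}v(s,X_s)\}\wedge T
\end{equation}
and letting $\xi_{n+1}$ be the least index attaining the maximum in $M_{\xi_n}v(\tau_{n+1},X_{\tau_{n+1}})$.
\end{theo}

\pf Uniqueness is Theorem \ref{uni}. The rest takes three steps.

\step{1} \emph{Existence.} Put $v^0=0$, and let $v^n_i$ be the function $V$ of Theorem \ref{stop} for $f=\psi_i$ and $h=M_iv^{n-1}$. Since $g_{ij}\ge0$, induction and the strong Markov property show that this is well defined and that
\begin{equation}\label{bound}
|v_i^n(t,x)|\le E\int_t^T\max_j|\psi_j(s,X_s)|\,ds\le C(T-t)(1+|x|^\gamma).
\end{equation}
Let $\overline v_i(z)$ and $\underline v_i(z)$ be the upper and lower limits of $v_i^n(z')$ as $n\to\infty$ and $z'\to z$. They are usc and lsc respectively. By (\ref{bound}) they have polynomial growth and vanish at $T$.

Suppose that $\overline v_i-\varphi$ has a local maximum at $z\in(0,T)\times\R^k$, which we may take to be strict. Along a subsequence, $v_i^n-\varphi$ has local maxima $z_n\to z$ with $v_i^n(z_n)\to\overline v_i(z)$. At these points
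\[
\min\{v_i^n-M_iv^{n-1},\ -\cL\varphi-\psi_i\}(z_n)\le0 .
\]
Since $\limsup M_iv^{n-1}(z_n)\le M_i\overline v(z)$, we conclude that $\overline v$ is a subsolution. The same argument at minima, with $\liminf M_iv^{n-1}(z_n)\ge M_i\underline v(z)$, shows that $\underline v$ is a supersolution.

By Theorem \ref{uni}, $\overline v=\underline v$ for $t>0$. To include $t=0$, extend the data to $[-1,0]$ by their values at $0$ and argue on $[-1,T]$; this does not change $v^n$ for $t\ge0$. Thus $v^n$ converges locally uniformly on $[0,T]\times\R^k$ to a continuous solution $v$ of polynomial growth, and $v_i\ge M_iv$.

\step{2} \emph{Dynamic programming.} By (\ref{bound}) and dominated convergence, (\ref{mart}) holds for $V=v_i$ and $f=\psi_i$. We claim that it is an equality when $\tau'$ is the first time $s\ge\tau$ at which $(v_i-M_iv)(s,X_s)=0$, or $T$ if there is none. Define $\tau^n$ in the same way from $v_i^n-M_iv^{n-1}$. Then equality holds for $v^n_i$ between $\tau$ and $\tau^n\wedge\tau'$. On compact subintervals of $[\tau,\tau')$, the path $(v_i-M_iv)(s,X_s)$ is bounded away from zero. Local uniform convergence therefore gives $\tau^n\wedge\tau'\to\tau'$, and the claim follows by dominated convergence.

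\step{3} \emph{Verification.} Take any strategy. Apply Step 2 between $\tau_n$ and $\tau_{n+1}$ on each event $[\xi_n=j]$, and use $v_j\ge M_jv$ and $v(T,\cdot)=0$. For finite $N$ this gives
\begin{equation}\label{ver}
v_i(t,x)\ge E\big[R_N-A_N+v_{\xi_N}(\tau_N,X_{\tau_N})\big],
\end{equation}
with equality for the strategy (\ref{opt}). The first and last terms in the expectation are dominated by an integrable variable independent of $N$. Hence $E[A_\infty]<\infty$ for (\ref{opt}). The same is true for every strategy with $J_i>-\infty$.

Any strategy with $E[A_\infty]<\infty$ is finite. Indeed, on the event $[\tau_n<T\text{ for all }n]$, the points $(\tau_n,X_{\tau_n})$ converge to some $z$. Every $m$ consecutive switches contain a loop. By continuity, all sufficiently late loops cost at least half the least loop cost at $z$, which is positive by (H3). So $A_\infty=\infty$ on that event, and the event is null.

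For a finite strategy we let $N\to\infty$ in (\ref{ver}), by dominated and monotone convergence. We obtain $v_i(t,x)\ge J_i(t,x;\tau,\xi)$, with equality for (\ref{opt}). All other strategies have $J_i=-\infty$. \done

\begin{thebibliography}{99}
\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21 (1987), 557--579.

\bibitem{BCP} E. Bayraktar, A. Cosso and H. Pham, Robust feedback switching control: dynamic programming and viscosity solutions, \emph{SIAM J. Control Optim.} 54 (2016), 2594--2628.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{DFKN} S. Della Corte, F. Fuchs, R. C. Kraaij and M. Nendel, A comparison principle based on couplings of partial integro-differential operators, arXiv:2410.19566.

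\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009), 2751--2770.

\bibitem{E} B. El Asri, Stochastic optimal multi-modes switching with a viscosity solution approach, arXiv:1102.1256.

\bibitem{EH} B. El Asri and S. Hamad\`ene, The finite horizon optimal multi-modes switching problem: the viscosity solution approach, \emph{Appl. Math. Optim.} 60 (2009), 213--235.

\bibitem{EK} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann. Probab.} 25 (1997), 702--737.

\bibitem{HM} S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, \emph{Appl. Math. Optim.} 67 (2013), 163--196; arXiv:1104.2689.

\bibitem{I} H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, \emph{Funkcial. Ekvac.} 38 (1995), 101--120.

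\bibitem{IK} H. Ishii and S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, \emph{Funkcial. Ekvac.} 34 (1991), 143--155.

\bibitem{JLS} R. Jensen, P.-L. Lions and P. E. Souganidis, A uniqueness result for viscosity solutions of second order fully nonlinear partial differential equations, \emph{Proc. Amer. Math. Soc.} 102 (1988), 975--978.

\bibitem{L} P.-L. Lions, Optimal control of diffusion processes and Hamilton--Jacobi--Bellman equations, Part 2: viscosity solutions and uniqueness, \emph{Comm. Partial Differential Equations} 8 (1983), 1229--1276.

\bibitem{RTZ} Z. Ren, N. Touzi and J. Zhang, Comparison of viscosity solutions of semi-linear path-dependent PDEs, arXiv:1410.7281.
\end{thebibliography}

\end{document}
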